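# The statistical price of decision-dependent uncertainty in contextual programs with a nested chance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* We ask how much data a contextual chance-constrained program needs when the decision changes the distribution of the outcome. The outcome law is Wasserstein-Lipschitz in decision and context, the loss is Lipschitz, and there is one nested chance constraint whose random side has a bounded density. The goal is a feasible, $\epsilon$-optimal decision at all but a small fixed fraction of contexts and risk levels. *Methodology/results:* For every compact set of uncertainty-affecting decisions, we determine the worst-case sample complexity from its packing numbers, up to logarithmic factors in sample size and accuracy. Under 1-Wasserstein sensitivity with $d$ covariates, exogenous uncertainty needs order $\epsilon^{-(d+2)}$ observations. For small $\epsilon$, a menu of $m$ options multiplies this by $m^d$, although the factor is only $m$ without the chance constraint. Weighted sample average approximation with outcome-independent weights needs the factor $m^{d+1}$. A multilevel nearest-neighbor method attains the optimum for discrete, continuous and hybrid decisions. *Managerial implications:* In the worst case, with two or more covariates, adding price tiers raises the amount of data needed per tier. Adaptive experimentation does not remove this cost.

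**Key words:** Contextual Optimization, Decision-dependent Uncertainty, Chance Constraints, Sample Complexity

## 1. Introduction

A retailer who sets a price and promises a service level faces a probabilistic constraint under a distribution that the price itself determines. Liu, Wang, Yan and Zhang (2026) model such situations by contextual chance-constrained programming under decision-dependent uncertainty (CCCP-DDU):

$$
\min_{z=(z_1,z_2)}\ L(z\mid x)=\mathbb E_{Y\sim P_{z_1,x}}\,l(z,Y)
\quad\text{s.t.}\quad
g(z\mid x)=P_{z_1,x}\big(\psi(z,Y)\le0\big)\ge1-\alpha. \tag{1}
$$

Here $x$ is a $d$-dimensional context, $\alpha$ is the risk level, and only $z_1\in\mathcal Z_1$ affects the outcome. They approximate (1) by averaging over clusters of similar observations. They also argue that chance constraints and decision dependence are substantially harder in combination, because the optimizer can seek out the decisions where an approximation is worst.

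This argument raises three questions. Is the combination harder for every method? How does the difficulty depend on the decision set? Do cluster averages make the best use of the data?

We answer them for a Lipschitz loss and one nested constraint, under the Wasserstein sensitivity and bounded density conditions that Liu et al. use. Our criterion is to solve (1) at most contexts and risk levels. It needs no constraint qualification, and it does not allow a lower bound to rest on one specially chosen value of $\alpha$.

First, we characterize the sample complexity for every compact $\mathcal Z_1$ (Theorem 1). Table 1 shows the main cases. Without decision dependence, the chance constraint leaves the order of the sample size unchanged. With it, the requirement can grow polynomially beyond that of the unconstrained problem.

Second, we determine the sample complexity of weighted sample average approximation (wSAA), optimized over all outcome-independent weights and safety margins. It is polynomially larger still.

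Third, we give a method that attains the optimum (Theorem 2). For a problem that is convex in $z_2$, it solves finitely many convex programs, even when $\mathcal Z_1$ is continuous. This addresses two directions left open by Liu et al.: continuous decisions, and alternatives to their weights.

**Table 1.** Sample complexity under 1-Wasserstein sensitivity, for small $\epsilon$ and up to logarithmic factors. The unconstrained column gives sufficient sample sizes.

| $\mathcal Z_1$ | No chance constraint | Best procedure | Best wSAA |
|---|---|---|---|
| One point | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+2)}$ |
| $m$ points | $m\,\epsilon^{-(d+2)}$ | $m^{d}\epsilon^{-(d+2)}$ | $m^{d+1}\epsilon^{-(d+2)}$ |
| $[0,1]^s$, $D=d+s$ | $\epsilon^{-(D+2)}$ | $\epsilon^{-(2D+1)}$ | $\epsilon^{-(2D+2)}$ |

Section 2 discusses earlier work and Section 3 defines the learning problem. Sections 4 and 5 give the characterization and the method. Section 6 treats the price-setting newsvendor, and Section 7 concludes. All proofs are in the Electronic Companion.

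## 2. Relevant Literature

Bertsimas and Kallus (2020) developed wSAA for contextual optimization, including decision-dependent outcomes. For an exogenous Lipschitz objective, Wang, Hanasusanto and Ho (2024) show that about $\epsilon^{-(d+2)}$ observations suffice. Dombry, Modeste and Pic (2023) and Bénézet, Cheng and Jaimungal (2024) estimate Wasserstein-Lipschitz conditional laws in Wasserstein loss. That loss averages over quantile levels, so it does not control the best of many decisions at a common level.

### 2.1. Chance Constraints

Luedtke and Ahmed (2008) analyze sample approximation with a shifted risk level. Lin et al. (2022) and Rahimian and Pagnoncelli (2023) treat contextual constraints under exogenous uncertainty. More recently, Yang, Jiang and Lyu (2026) give distributionally robust reformulations. Lan, Wang and Lam (2026) calibrate decision rules for a constraint averaged over contexts.

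### 2.2. Decision-dependent Uncertainty

Wasserstein sensitivity is the standard assumption in performative prediction (Perdomo et al. 2020). Packing numbers govern learning with Lipschitz expected rewards (Slivkins 2014). Wan, Li and Wu (2026) show that Lipschitz risk functionals add no statistical cost in offline policy learning. Zhu and Han (2026) compute self-consistent solutions of decision-dependent chance-constrained problems, assuming that the feasibility probability is Lipschitz in the deployed decision.

The closest work is Liu et al. (2026). The proof of their rates bounds the fluctuation of a cluster average, while the bias is shown only to vanish. A continuity lemma in their e-companion states that $g$ is Lipschitz, with a constant determined by the sensitivity, density and Lipschitz bounds. That statement does not hold. Its proof treats a coupling distance as independent of the outcome, and in the instances of EC.1 the probability can move by order $\gamma$ over a distance $\gamma^2$. The effect we study comes from this lack of Lipschitz continuity.

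We borrow three techniques:

- telescoping estimators with smoothed indicators, from multilevel Monte Carlo (Giles, Nagapetyan and Ritter 2015);
- chaining under moment bounds (Pisier 1983), which we apply with the risk level as the random element;
- Assouad's averaging argument (see Tsybakov 2009).

We know of no earlier characterization of how the decision set determines the sample complexity of (1).

## 3. Preliminaries

Let $\mathcal Z_1\subseteq[0,1]^s$ and $\mathcal Z_2\subseteq[0,1]^n$ be nonempty and compact, and let $\mathcal X=[0,1]^d$, where $s,n,d\ge1$. Outcomes lie in a compact Euclidean set $\mathcal Y$. Vectors carry the maximum norm. We write $u=(z_1,x)$, and $v(x,\alpha)$ denotes the optimal value of (1). The functions $l$ and $\psi$ are known, and the laws $P_u$ are not.

A *procedure* collects $N$ observations $(u_i,y_i)$. It may choose each $u_i$, including its context, as a randomized function of the past. Given the past and $u_i$, the outcome $y_i$ has law $P_{u_i}$. Observational data under ignorability are a special case. The procedure then receives a query $(x,\alpha)$.

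**Definition 1 (Failure rate).** A procedure *$\epsilon$-solves* $(x,\alpha)$ if it returns a feasible $z$ with $L(z\mid x)\le v(x,\alpha)+\epsilon$, or correctly reports infeasibility. Fix a closed interval $A\subset(0,1)$ of length $\lambda>0$. The *failure rate* is the probability of not $\epsilon$-solving a query drawn uniformly from $\mathcal X\times A$, independently of the data.

**Definition 2 (wSAA procedure).** A wSAA procedure chooses $u_1,\dots,u_N$ without reference to outcomes. From these points and the query, it selects a candidate set $\mathcal G\subseteq\mathcal Z_1$. For each $a\in\mathcal G$ it selects probability weights $w_i(a)$ and a required level $\tau(a)$. It returns a minimizer, over $z=(a,z_2)\in\mathcal G\times\mathcal Z_2$, of

$$
\sum_i w_i(a)\,l(z,y_i)\quad\text{subject to}\quad\sum_iw_i(a)\,\mathbb I\{\psi(z,y_i)\le0\}\ge\tau(a).
$$

Definition 2 covers the nearest-neighbor and local-average weights of Liu et al., nonnegative kernels, safety margins and local scenario methods. It does not cover trees grown on the outcomes.

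## 4. Sample Complexity Results

### 4.1. Assumptions

Fix $p\in[1,\infty)$ and $M\ge2$, and let $W_p$ denote the $p$-Wasserstein distance.

**Assumption 1 (Sensitivity).** $W_p(P_u,P_{u'})\le\|u-u'\|$ for all $u,u'$.

**Assumption 2 (Nested constraint).** $\psi(z,y)=T(y)-b(z)$, where $T:\mathcal Y\to[0,1]$ and $b$ are 1-Lipschitz. Under every $P_u$, the variable $T(Y)$ has a density bounded by $M$.

**Assumption 3 (Loss).** The loss $l$ takes values in $[0,1]$ and is 1-Lipschitz in $z$ and in $y$.

Other Lipschitz constants and ranges reduce to these by rescaling. Assumption 1 with $p=1$ and the density bound appear in Theorem 2 of Liu et al. The form of $\psi$ is a Lipschitz version of their nestedness condition, since $T(y)$ orders the sets $\{z_2:\psi(z,y)\le0\}$ by inclusion.

Fix $\eta\in(0,1/16)$. Given $\mathcal Z_1$, let $N^*(\epsilon)$ be the least $N$ such that, for every choice of $(\mathcal Z_2,\mathcal Y,l,T,b)$, some procedure has failure rate at most $\eta$ under all laws satisfying Assumptions 1–3. Define $N^{\mathrm w}(\epsilon)$ in the same way for wSAA procedures.

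### 4.2. The Lower Bound

The mechanism is easiest to see for $p=1$ and $m$ options. Assumption 1 limits the sensitivity of the quantiles only on average over levels. An option can concentrate its sensitivity in a window of levels of width $1/m$. In that window, a quantile moves by $\epsilon$ when the context moves by $\epsilon/m$.

One such window affects few risk levels, but the windows of $m$ options can cover them all. Only a fraction $m^{-1}(\epsilon/m)^d$ of the data then bears on a typical query, and each such observation carries information of order $m\epsilon^2$. This suggests $N\approx m^d\epsilon^{-(d+2)}$.

To extend this count to any decision set, let $K(h)$ be the largest number of points of $\mathcal Z_1$ with pairwise distances greater than $h$.

**Definition 3 (Admissible scales).** For $\gamma\in(0,1]$, let

$$
\mathcal H(\gamma)=\big\{h\in[\gamma^{1+1/p},\gamma]:\ K(h)\,(h/\gamma)^p\ge1\big\},
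$$

$$
\Phi(\gamma)=\sup_{h\in\mathcal H(\gamma)}\frac{K(h)}{h^d\gamma^2}\Big(\frac h\gamma\Big)^p,
\qquad
\Psi(\gamma)=\sup_{h\in\mathcal H(\gamma)}\frac{K(h)}{h^d\gamma^2}.
$$

A scale $h$ is admissible when there are enough $h$-separated decisions for windows of width $(h/\gamma)^p$ to cover all risk levels. The scale $h=\gamma$ is always admissible.

The lower bound holds already for the *capacity problem*. In this problem $z=(z_1,q)$ with $q\in[0,1]$, the outcome lies in $[0,1]$, and one minimizes $q$ subject to $P_{z_1,x}(Y\le q)\ge1-\alpha$.

**Proposition 1 (Lower bound).** *Let $\gamma=288d\epsilon/\lambda\le1$ and $\rho=\min_{\alpha\in A}\alpha(1-\alpha)$. Consider either*

*(a) any procedure with $N<2^{-d-3}\Phi(\gamma)$, or*

*(b) any wSAA procedure with $N<2^{-d-3}\rho\,\Psi(\gamma)$.*

*Its failure rate is at least $1/16$ on some instance of the capacity problem that satisfies Assumptions 1–3 and has a jointly continuous conditional density in $[1/2,3/2]$. This remains true if returned decisions need only satisfy $g\ge1-\alpha-\epsilon$.*

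### 4.3. The Characterization

Put $\Lambda(\gamma)=2p+\log_2\big(2K(\gamma^2)\big)$. This quantity is always $O(\log(2/\gamma))$, and it is $O(\log 2m)$ if $\mathcal Z_1$ has $m$ points.

**Theorem 1 (Sample complexity).** *Under Assumptions 1–3, there are $c,C>0$, depending only on $s,n,d,p,M,A,\eta$, such that the following holds. For every nonempty compact $\mathcal Z_1\subseteq[0,1]^s$, every $\epsilon\in(0,c]$, and every $\gamma>0$ with $\gamma\Lambda(\gamma)\le c\epsilon$,*

$$
c\,\Phi(288d\epsilon/\lambda)\le N^*(\epsilon)\le C\Lambda(\gamma)^2\,\Phi(\gamma),
$$

$$
c\,\Psi(288d\epsilon/\lambda)\le N^{\mathrm w}(\epsilon)\le C\Lambda(\gamma)^2\,\Psi(\gamma).
$$

*Both upper bounds are attained with i.i.d. data.*

**Corollary 1 (Menus and continuous decisions).** *Let Assumptions 1–3 hold.*

*(a) Suppose $\mathcal Z_1$ has $m$ points, and $\epsilon$ is at most a small constant times both $1/m$ and their least pairwise distance. Up to constants and powers of $\log 2m$,*

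$$
N^*(\epsilon)\approx m^{\max\{1,\,d/p\}}\epsilon^{-(d+2)},\qquad N^{\mathrm w}(\epsilon)\approx m^{1+d/p}\epsilon^{-(d+2)}.
$$

*(b) Suppose $\mathcal Z_1=[0,1]^s$, and put $D=d+s$. For small $\epsilon$, up to constants and powers of $\log(1/\epsilon)$,*

$$
N^*(\epsilon)\approx\epsilon^{-(D+1+\max\{1,\,D/p\})},\qquad N^{\mathrm w}(\epsilon)\approx\epsilon^{-(D+2+D/p)}.
$$

*(c) Without the chance constraint, $m\epsilon^{-(d+2)}$ and $\epsilon^{-(D+2)}$ observations suffice in these two cases, up to the same factors.*

Thus the interaction has a polynomial price exactly when $p<d$ for menus, and exactly when $p<D$ for cubes. The loss from using wSAA is polynomial for every finite $p$.

**Remark 1.** The factor $m^{d/p}$ is not caused by rough outcome densities. In the instances that produce it, the $r$-th derivative of the density in $y$ is $O(\epsilon m^{r+1})$ for $r\ge1$. For fixed $m$, this tends to zero with $\epsilon$.

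## 5. Solution Framework

The optimal method has two parts. It estimates the distribution of a very small cluster, using larger clusters to reduce the variance. It also stops shrinking the cluster once the remaining bias affects few risk levels.

### 5.1. Multilevel Cluster Approximation

Fix a context $x$ and $\epsilon,\eta_0,\delta\in(0,1)$. Put $\beta=\epsilon\eta_0/64$. Choose $\gamma>0$ so that, with $\Lambda=\Lambda(\gamma)$,

$$
32M\Lambda\gamma\le\beta\eta_0. \tag{2}
$$

Let $\bar J=\lfloor\log_2(1/\gamma)\rfloor$ and $h_j=\gamma2^{-j/p}$. The *depth* of the method is

$$
J=\max\{0\le j\le\bar J:\ K(h_j)\ge2^j\}. \tag{3}
$$

For $j\le\bar J$ we have $2^{-j}\ge\gamma$ and $h_j\ge\gamma^{1+1/p}\ge\gamma^2$. In particular $J+1\le\Lambda$.

Let $\mathcal G_j\subseteq\mathcal Z_1$ consist of $K(h_j)$ points with pairwise distances greater than $h_j$. By maximality, every point of $\mathcal Z_1$ is within $h_j$ of $\mathcal G_j$. The candidate set is $\mathcal G=\mathcal G_J$.

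Let $k$ be the least power of two with $k\ge C_0\gamma^{-2}(\Lambda+\log(1/\delta))$, where $C_0=C_0(n,M)$ is a sufficiently large constant. For $a\in\mathcal G$ and $j\le J$, let $\mathcal C_j(a)$ consist of the $k2^{-j}$ observations nearest to $(a,x)$, with ties broken by index. Write $\hat P_j$ for the average over $\mathcal C_j(a)$.

**Definition 4 (Multilevel cluster approximation).** With $\sigma_j(r)=\min\{1,(1-2^jr)_+\}$, let

$$
\hat F_a(t)=\hat P_J\,\mathbb I\{T\le t\}+\sum_{j=0}^{J-1}(\hat P_j-\hat P_{j+1})\,\sigma_j(T-t),
\qquad
\hat L(a,z_2)=\hat P_0\,l((a,z_2),\cdot). \tag{4}
$$

Let $\hat t_a$ be the least $t\in[0,1]$ with $\hat F_a(t)\ge1-\alpha+2\beta$, and set $\hat t_a=\infty$ if there is none. The method returns a solution of

$$
\min_{a\in\mathcal G,\ z_2\in\mathcal Z_2}\hat L(a,z_2)\quad\text{s.t.}\quad b(a,z_2)\ge\hat t_a, \tag{5}
$$

and reports infeasibility if (5) is infeasible.

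Suppose $\mathcal Z_2$ is convex, $l$ is convex in $z_2$, and $b$ is quasiconcave in $z_2$. Then (5) splits into one convex program per candidate, with no binary variables for the observations.

If every $\mathcal C_j(a)$ is replaced by $\mathcal C_0(a)$, the corrections in (4) vanish. What remains is nearest-neighbor wSAA with a safety margin, which we call the *single-cluster method*.

### 5.2. Performance Guarantee

Let $\bar P_j$ be the average of the laws $P_{u_i}$ over $\mathcal C_j(a)$. Let $\bar F_a$ and $\bar Q_a$ be the distribution and quantile functions of $T$ under $\bar P_J$. Let $F_{z_1}$ and $Q_{z_1}$ be those under $P_{z_1,x}$.

The next two lemmas are conditional on a nonadaptive design. They apply to any outcome-independent clusters such that

$$
|\mathcal C_j(a)|\ge k2^{-j}\quad\text{and}\quad\max_{i\in\mathcal C_j(a)}\|u_i-(a,x)\|\le h_j\qquad(a\in\mathcal G,\ j\le J). \tag{6}
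$$

**Lemma 1 (Accuracy for the smallest cluster).** *Under Assumptions 1–3 and (6), with probability at least $1-\delta/2$, every $a\in\mathcal G$ satisfies*

$$
\sup_t|\hat F_a(t)-\bar F_a(t)|\le9M\Lambda\gamma,\qquad\sup_{z_2}|\hat L(a,z_2)-L(a,z_2\mid x)|\le2\gamma.
$$

The function $\bar F_a$ may still be far from $F_a$ at some thresholds. The choice (3) ensures that these errors, taken over all decisions together, affect few risk levels.

**Lemma 2 (Uniformity in the decision at most levels).** *Under Assumptions 1–2 and (6), there are a map $\pi:\mathcal Z_1\to\mathcal G$ and a function $e:(0,1)\to[0,\infty)$ with the following properties. The map fixes $\mathcal G$ and moves no point by more than $\Lambda\gamma$. The function satisfies $\int_0^1e\le8M\Lambda\gamma$. For all $\tau\in(0,1)$,*

$$
\sup_{z_1\in\mathcal Z_1}\big|F_{z_1}\big(\bar Q_{\pi(z_1)}(\tau)\big)-\tau\big|\le e(\tau).
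$$

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold. Suppose the observations are i.i.d. and, for some $\kappa>0$,*

$$
\mathbb P(\|u_i-u\|\le h_j)\ge\kappa\,h_j^d/K(h_j)\qquad(u\in\mathcal Z_1\times\mathcal X,\ j\le J). \tag{7}
$$

*Let $N\ge4C_0\kappa^{-1}(\Lambda+\log(1/\delta))\,\Phi(\gamma)$. Then for each $x$, with probability at least $1-\delta$, the multilevel method $\epsilon$-solves $(x,\alpha)$ for all $\alpha\in(0,1)$ outside a set of measure at most $\eta_0$. The same holds for the single-cluster method with $\Psi$ in place of $\Phi$.*

Condition (7) is an overlap condition. On a cube, it holds if the design density is at least $\kappa$. On a menu with separation greater than $\gamma$, the uniform design satisfies it with $\kappa=1$.

**Remark 2.** If $J=\bar J$, as happens for cubes, the proof gives $e\equiv4M\gamma$. On the event of Theorem 2, any returned decision is then feasible at every level $\alpha>3\beta$.

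## 6. Illustrative Example: Price-setting Newsvendor Problem

Let $z_1$ be the price, $q$ the order quantity and $y$ the demand. With unit cost $c_1$ and salvage value $c_0<c_1$, the loss is

$$
l=-(z_1-c_1)q+(z_1-c_0)(q-y)_+.
$$

Suppose prices lie in a compact subset of $(c_1,\infty)$, and demand is bounded and has a bounded density. Both constraints considered by Liu et al. then satisfy Assumption 2 after rescaling.

For a service level, take $T(y)=y$ and $b=q$. A profit target $l\le-v_0$ is met exactly when

$$
q\ge\frac{v_0}{z_1-c_1}\qquad\text{and}\qquad -y\le-\frac{(c_1-c_0)q+v_0}{z_1-c_0}.
$$

The first inequality is deterministic, and we absorb it by parametrizing the permitted interval of orders by $z_2\in[0,1]$. The second has the form $T(y)\le b(z)$. Theorem 2 therefore applies whenever demand satisfies Assumption 1.

The lower bound also occurs within this model.

**Proposition 2 (Newsvendor lower bound).** *Consider the service-level problem with $c_1=1$, $c_0=0$, $q\in[0,9]$, $A=[0.05,0.15]$, and any nonempty compact price set $\mathcal Z_1\subseteq[3/2,2]$. The bound of Proposition 1(a) holds for this problem, on instances that satisfy Assumptions 1–3 with absolute constants after rescaling.*

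With $p=1$ and ten covariates, for example, the worst-case sample size for $m$ price tiers grows like $m^{10}$ in the regime of Corollary 1(a). It grows like $m$ if the service level is dropped.

## 7. Conclusion

For a nested chance constraint under Wasserstein sensitivity, the packing numbers of the decision set determine the statistical cost of decision dependence. One decision can make only a narrow window of risk levels unusually difficult. A rich decision set can supply such a window for every level. The multilevel cluster method attains the resulting sample complexity up to logarithmic factors, and outcome-independent wSAA is polynomially worse on menus and cubes.

The results have limits. They are worst-case statements, and we have neither optimized the constants nor tested the method numerically. Outside the case of Remark 2, Theorem 2 does not certify feasibility at one prescribed risk level. The upper bound does not cover non-nested constraints. The exact logarithmic factors and a data-driven choice of the depth $J$ remain open.

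# Electronic Companion: Proofs

We use two facts about $W_p$. On the line, it equals the $L^p(0,1)$ distance between quantile functions. Also, a mixture of laws within distance $h$ of $P$ is itself within distance $h$ of $P$, as one sees by mixing the couplings.

Symmetrization, Lévy's inequality, Dudley's entropy bound and the bounded-differences inequality are used in their standard forms for independent variables (van der Vaart and Wellner 1996; Boucheron et al. 2013). We also use Pinsker's inequality, $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$.

## EC.1. Proof of Proposition 1

For $h\in\mathcal H(\gamma)$, write $\zeta=(h/\gamma)^p\in[\gamma,1]$. Put $\iota=\gamma^2/\zeta$ in case (a) and $\iota=\gamma^2/\rho$ in case (b). By hypothesis, we can choose $h\in\mathcal H(\gamma)$ with

$$
N\le2^{-d-3}K(h)h^{-d}/\iota. \tag{8}
$$

**Step 1: The instances.** Let $R=\lfloor1/\zeta\rfloor$. Divide the interval $1-A$ into windows $I_1,\dots,I_R$ of common length $\omega=\lambda/R\in[\lambda\zeta,2\lambda\zeta]$.

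Admissibility gives $K(h)\ge R$. From a largest $h$-separated subset of $\mathcal Z_1$, take disjoint groups $G_1,\dots,G_R$, each of size $m_0=\lfloor K(h)/R\rfloor\ge K(h)/(2R)$.

Divide $\mathcal X$ into $\nu^d$ equal cubes $S$, where $\nu=\lfloor1/h\rfloor\ge1/(2h)$. For each group member $a$ and cube $S$, let

$$
\chi_{a,S}(z_1,x)=\Big(1-\frac{2\|z_1-a\|}h\Big)_+\min\{1,\ 4d\nu\operatorname{dist}(x,\mathbb R^d\setminus S)\}.
$$

These functions are $(6d/h)$-Lipschitz, and the sets $U_{a,S}=\{\chi_{a,S}>0\}$ are disjoint. The second factor equals 1 on a subcube $S^\circ$ of relative volume $(1-1/(2d))^d\ge1/2$.

Choose a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, equals 1 on $[1/8,7/8]$, and satisfies $|\varphi'|\le10$. Let $\varphi_r$ be its affine rescaling to $I_r$. Put $\Delta=4\epsilon=\lambda\gamma/(72d)$, so that $\Delta/\omega\le1/72$.

An instance is an array $\theta$ with entries $\theta_{S,r}\in G_r\cup\{\emptyset\}$. Its distribution functions on $[0,1]$ are

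$$
F_\theta(t\mid u)=t+\Delta\sum_{(S,r):\,\theta_{S,r}\ne\emptyset}\chi_{\theta_{S,r},S}(u)\,\varphi_r(t). \tag{9}
$$

**Step 2: The assumptions hold.** At each $u$, at most one term of the sum is nonzero. The density is therefore jointly continuous and lies within $10/72$ of 1.

Let $F,\tilde F$ be two of these distribution functions, with quantile functions $Q,\tilde Q$. The lower density bound gives $|Q(\tau)-\tilde Q(\tau)|\le2|F-\tilde F|(Q(\tau))$. Substituting $t=Q(\tau)$ and using the upper density bound gives $W_p\le3\|F-\tilde F\|_{L^p}$.

At most two terms of (9) differ between $u$ and $u'$, and $\omega^{1/p}\le2h/\gamma$. Hence

$$
W_p(P_u,P_{u'})\le3\cdot2\Delta\cdot\frac{6d}h\cdot\frac{2h}\gamma\,\|u-u'\|=\lambda\|u-u'\|.
$$

This proves Assumption 1. Assumptions 2 and 3 are immediate.

**Step 3: A solution gives a test.** Call a query *central for $(S,r)$* if $x\in S^\circ$ and $\tau=1-\alpha$ lies in the middle half of $I_r$. Fix such a query. Let $E$ be the event that the procedure returns a decision with $\hat q<\tau-\epsilon$.

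If $\theta_{S,r}=\emptyset$, then $F_\theta(t\mid z_1,x)=t$ on $I_r$ for every $z_1$. These distribution functions are strictly increasing. On $E$, the returned decision therefore has $g<\tau-\epsilon$, and the procedure fails.

If $\theta_{S,r}=a\in G_r$, then $F_\theta(\tau-\Delta\mid a,x)=\tau$, because $\Delta\le\omega/8$. Thus $v(x,\alpha)\le\tau-4\epsilon$, and the procedure fails outside $E$.

**Step 4: The information in the data.** Fix all other entries of $\theta$. Let $\mathbb P_\emptyset$ and $\mathbb P_a$ be the laws of the experiment in the two cases, and let $N_{a,S}$ count the $u_i$ in $U_{a,S}$. We claim that

$$
|\mathbb P_\emptyset(E)-\mathbb P_a(E)|\le\sqrt{\iota\,\mathbb E_\emptyset N_{a,S}/2}. \tag{10}
$$

The two instances agree outside $U_{a,S}$. Inside it, the first has the uniform density and the second has a density $f$.

In case (a), the divergence contributed by one observation in $U_{a,S}$ is at most

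$$
\int_0^1\frac{(1-f)^2}f\le2\Big(\frac{10\Delta}\omega\Big)^2\omega\le\frac{\gamma^2}\zeta=\iota.
$$

The rule for choosing $u_i$ is the same in both experiments. The chain rule therefore bounds the total divergence by $\iota\,\mathbb E_\emptyset N_{a,S}$, and Pinsker's inequality gives (10).

In case (b), the sample objective is $q$ and the weights are nonnegative. So $E$ occurs exactly when some candidate $a'$ satisfies

$$
\sum_iw_i(a')\,\mathbb I\{y_i<\tau-\epsilon\}\ge\tau(a').
$$

Thus $E$ depends on the outcomes only through these indicators. For $u_i\in U_{a,S}$, the means of the indicator under the two instances lie in $I_r$ and differ by at most $\Delta$. Their Bernoulli divergence is at most $\Delta^2/\rho\le\iota$. The design is nonadaptive, so Pinsker's inequality applied to the design and the indicators gives (10).

**Step 5: Averaging.** Draw the entries of $\theta$ independently. Each is $\emptyset$ with probability $1/2$ and is otherwise uniform on its group. Write $N_{S,r}=\sum_{a\in G_r}N_{a,S}$.

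Let $\xi_{S,r}$ be the average of $\mathbb E_\emptyset N_{a,S}$ over $a\in G_r$ and the other entries. Then

$$
\xi_{S,r}=\frac1{m_0}\mathbb E[N_{S,r}\mid\theta_{S,r}=\emptyset]\le\frac2{m_0}\mathbb EN_{S,r}.
$$

Since $\sum_{S,r}N_{S,r}\le N$, the mean of $\xi_{S,r}$ over all pairs is at most

$$
\frac{2N}{\nu^dRm_0}\le\frac{4(2h)^dN}{K(h)}\le\frac1{2\iota},
$$

where the last step uses (8).

By Step 3, (10) and Jensen's inequality, the failure probability at any query central for $(S,r)$ is at least $\frac12\big(1-\sqrt{\iota\,\xi_{S,r}/2}\big)$. By Jensen's inequality again, the mean of this bound over pairs is at least $1/4$.

Central queries occupy the same fraction, at least $1/4$, of every cell $S\times(1-I_r)$. The failure rate averaged over $\theta$ is therefore at least $1/16$, and some $\theta$ attains this bound. Q.E.D.

## EC.2. Proof of Lemma 1

Set $\sigma_{-1}=0$. Let $\phi_j=\sigma_j-\sigma_{j-1}$ for $j<J$, and let $\phi_J(r)=\mathbb I\{r\le0\}-\sigma_{J-1}(r)$. Then $\sum_j\phi_j(r)=\mathbb I\{r\le0\}$ and $\hat F_a(t)=\sum_j\hat P_j\phi_j(T-t)$. Consequently,

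$$
\hat F_a(t)-\bar F_a(t)=\sum_{j\le J}(\hat P_j-\bar P_j)\phi_j(T-t)+\sum_{j<J}(\bar P_j-\bar P_J)\phi_j(T-t). \tag{11}
$$

The functions $\phi_j$ have three properties:

- Each has constant sign, satisfies $|\phi_j|\le1$, and the superlevel sets of $|\phi_j|$ are intervals.
- For $j\ge1$, $\phi_j$ vanishes outside $(0,2^{1-j})$.
- For $j<J$, $\phi_j$ is $2^j$-Lipschitz.

**Bias.** Let $j<J$. By (6), both $\bar P_j$ and $\bar P_J$ are within $W_p$ distance $h_j$ of $P_{a,x}$. They therefore admit a coupling $(Y,Y')$ with $\|T(Y)-T(Y')\|_{L^p}\le2h_j$.

The values $\phi_j(T(Y)-t)$ and $\phi_j(T(Y')-t)$ differ with probability at most $4M2^{-j}$. For $j\ge1$ this follows from the density bound, and for $j=0$ it is trivial. Hölder's inequality gives

$$
|(\bar P_j-\bar P_J)\phi_j(T-t)|\le2^j\cdot2h_j\,(4M2^{-j})^{1-1/p}\le8M\gamma.
$$

**Fluctuation.** Fix $a$ and $j$, and put $\nu=|\mathcal C_j(a)|$. Partition $[0,1]$ into $2^j$ equal intervals, called cells. For a cell $W$, let

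$$
S_W=\sup_V\ \nu\,\big|(\hat P_j-\bar P_j)\,\mathbb I\{T\in V\}\big|,
$$

where $V$ ranges over the initial segments of $W$.

A subinterval of $[0,1]$ of length at most $2^{1-j}$ meets at most three cells. Its intersection with each is a difference of two initial segments. Integrating over the superlevel sets of $|\phi_j|$ gives

$$
\sup_t|(\hat P_j-\bar P_j)\phi_j(T-t)|\le\frac6\nu\max_WS_W.
$$

Let $\nu_W$ be the number of cluster observations with $T(y_i)\in W$. After symmetrization, and conditionally on the outcomes, the sums over initial segments are partial sums of $\nu_W$ independent signs. For $0<\vartheta\le1/2$, Lévy's inequality yields

$$
\mathbb Ee^{\vartheta S_W}\le4\,\mathbb Ee^{2\vartheta^2\nu_W}\le4\exp\!\big(\nu M2^{-j}(e^{2\vartheta^2}-1)\big)\le4\exp(3\vartheta^2\nu M2^{-j}).
$$

Take $\vartheta=\gamma2^j/(36M)$, which is at most $1/2$ because $\gamma2^j\le1$. Since $\nu2^j\ge k$, Markov's inequality gives

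$$
\mathbb P(S_W>\nu\gamma/6)\le4\exp\big(-k\gamma^2/(432M)\big).
$$

There are at most $K(h_J)2^{J+1}\le4^\Lambda$ triples $(a,j,W)$. For large $C_0$, with probability at least $1-\delta/4$, every fluctuation term in (11) is at most $\gamma$ in absolute value. On this event, (11) is bounded by $(J+1)\gamma+8MJ\gamma\le9M\Lambda\gamma$.

**Objective.** The bias of $\hat L$ is at most $h_0=\gamma$. By Hoeffding's inequality, its centered part has sub-Gaussian increments of scale $O(\|z_2-z_2'\|/\sqrt k)$. Dudley's bound shows that the expected supremum of its absolute value is $O(\sqrt{n/k})$, which is at most $\gamma/2$ for large $C_0$.

By bounded differences, this supremum exceeds $\gamma$ with probability at most $e^{-k\gamma^2/2}$. A union bound over $a\in\mathcal G$ costs at most $\delta/4$. Q.E.D.

## EC.3. Proof of Lemma 2

First suppose that $\|u-u'\|\le h_{\bar J}$. Under an optimal coupling of $P_u$ and $P_{u'}$, Markov's inequality gives

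$$
\mathbb P(|T(Y)-T(Y')|>\gamma)\le(h_{\bar J}/\gamma)^p=2^{-\bar J}\le2\gamma.
$$

Together with the density bound, this implies

$$
\sup_t|P_u(T\le t)-P_{u'}(T\le t)|\le M\gamma+2\gamma\le2M\gamma. \tag{12}
$$

Let $\pi_j$ be a nearest-point map onto $\mathcal G_j$.

**Case $J=\bar J$.** Take $\pi=\pi_J$. By (12), both $F_{z_1}$ and $\bar F_{\pi(z_1)}$ are uniformly within $2M\gamma$ of $F_{\pi(z_1)}$. Since $\bar F_a(\bar Q_a(\tau))=\tau$, the function $e\equiv4M\gamma$ has the required properties.

**Case $J<\bar J$.** Define

$$
e_0=\max_{a\in\mathcal G_J}|\bar Q_a-Q_a|+\sum_{j=J+1}^{\bar J}\max_{a\in\mathcal G_j}|Q_a-Q_{\pi_{j-1}(a)}|.
$$

The maximum of $K$ nonnegative functions on $(0,1)$, each of $L^p$ norm at most $h$, has integral at most $K^{1/p}h$. We have $\|\bar Q_a-Q_a\|_{L^p}\le h_J$ and $\|Q_a-Q_{\pi_{j-1}(a)}\|_{L^p}\le h_{j-1}$. Using $K(h_J)\le K(h_{J+1})$ for the first term of $e_0$, we obtain

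$$
\int_0^1e_0\le2\sum_{j=J+1}^{\bar J}K(h_j)^{1/p}h_{j-1}\le4\gamma\sum_{j=J+1}^{\bar J}\big(2^{-j}K(h_j)\big)^{1/p}.
$$

By (3), every term of the last sum is less than 1. At most $\log_2K(\gamma^2)$ of the indices satisfy $2^j\le K(\gamma^2)$. Since $K(h_j)\le K(\gamma^2)$, the remaining terms sum to at most $(1-2^{-1/p})^{-1}\le2p$. Hence $\int e_0\le4\Lambda\gamma$.

Put $e=Me_0+4M\gamma$, so that $\int e\le8M\Lambda\gamma$.

For $a\in\mathcal G$, put $\pi(a)=a$. The claim at $a$ follows because $F_a$ is $M$-Lipschitz and $F_a(Q_a(\tau))=\tau$.

For any other $z_1$, put $a_{\bar J}=\pi_{\bar J}(z_1)$, then $a_{j-1}=\pi_{j-1}(a_j)$, and finally $\pi(z_1)=a_J$. The total displacement is at most $\sum_jh_j\le2p\gamma\le\Lambda\gamma$. The triangle inequality along the chain gives $|\bar Q_{a_J}-Q_{a_{\bar J}}|\le e_0$, so

$$
|F_{a_{\bar J}}(\bar Q_{a_J}(\tau))-\tau|\le Me_0(\tau).
$$

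By (12), replacing $F_{a_{\bar J}}$ by $F_{z_1}$ adds at most $2M\gamma$. Q.E.D.

## EC.4. Proof of Theorem 2

**Step 1: The clusters are small enough.** We first show that

$$
2^{-j}K(h_j)h_j^{-d}\le\gamma^2\Phi(\gamma)\qquad(j\le J). \tag{13}
$$

If $K(h_j)\ge2^j$, then $h_j$ is admissible and (13) follows from the definition of $\Phi$. This includes $j=J$. Otherwise, the left side is less than $h_j^{-d}\le h_J^{-d}\le2^{-J}K(h_J)h_J^{-d}$, and the case $j=J$ applies.

The hypothesis gives $N\ge2k\gamma^2\Phi(\gamma)/\kappa$. By (7) and (13), the expected number of observations within $h_j$ of $(a,x)$ is at least $2k2^{-j}$.

A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Here this bound is at most $e^{-k\gamma/4}$. There are at most $4^\Lambda$ pairs $(a,j)$, so (6) holds with probability at least $1-\delta/2$.

For the single-cluster method, use $K(h_J)h_J^{-d}\le\gamma^2\Psi(\gamma)$ instead. The ball of radius $h_J$ then has expected count at least $2k$, and (6) follows in the same way.

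From now on assume (6) and the conclusions of Lemma 1, which together have probability at least $1-\delta$. By (2), $\sup_t|\hat F_a-\bar F_a|\le\beta$ for every candidate.

**Step 2: The exceptional levels.** Let $B=\{\tau:e(\tau)>\beta\}$. By Lemma 2 and (2), $B$ has measure at most $\eta_0/4$.

The functions $L$ and $g$ are continuous in $z$, so (1) attains its minimum whenever it is feasible. Put $\bar v(\alpha)=v(x,\alpha)$ if $\alpha>0$ and (1) is feasible, and $\bar v(\alpha)=2$ otherwise. This function is nonincreasing and takes values in $[0,2]$, so

$$
\int_0^1[\bar v(\alpha-6\beta)-\bar v(\alpha)]\,d\alpha\le12\beta.
$$

Write $\tau=1-\alpha$. Call $\alpha$ *good* if

$$
\alpha>3\beta,\qquad\tau+\beta\notin B,\qquad\tau+3\beta\notin B,\qquad\bar v(\alpha-6\beta)\le\bar v(\alpha)+\epsilon/2.
$$

The remaining levels have measure at most $3\beta+\eta_0/2+24\beta/\epsilon<\eta_0$.

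Fix a good $\alpha$. The uniform bound on $\hat F_a-\bar F_a$ gives

$$
\bar Q_a(\tau+\beta)\le\hat t_a\le\bar Q_a(\tau+3\beta)\qquad(a\in\mathcal G). \tag{14}
$$

**Step 3: Feasibility.** If $(a,z_2)$ is feasible in (5), then (14) and Lemma 2 give

$$
g(a,z_2\mid x)=F_a(b(a,z_2))\ge F_a(\bar Q_a(\tau+\beta))\ge\tau.
$$

In particular, the method reports infeasibility whenever (1) is infeasible.

**Step 4: Optimality.** Suppose (1) is feasible. Then $\bar v(\alpha-6\beta)<2$. So some $z=(z_1,z_2)$ has $F_{z_1}(b(z))\ge\tau+6\beta$ and $L(z\mid x)\le v(x,\alpha)+\epsilon/2$.

Let $a=\pi(z_1)$. By (14), Lemma 2 and (2),

$$
F_{z_1}(\hat t_a+\Lambda\gamma)\le F_{z_1}(\bar Q_a(\tau+3\beta))+M\Lambda\gamma\le\tau+5\beta.
$$

Therefore $b(z)>\hat t_a+\Lambda\gamma$. Since $b$ is 1-Lipschitz, $(a,z_2)$ is feasible in (5).

By Assumptions 1 and 3, $L$ is 2-Lipschitz in $z_1$. The returned decision $\hat z$ thus satisfies

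$$
L(\hat z\mid x)\le L(a,z_2\mid x)+4\gamma\le L(z\mid x)+2\Lambda\gamma+4\gamma\le v(x,\alpha)+\epsilon.
$$

Q.E.D.

## EC.5. Proof of Theorem 1 and Corollary 1

The lower bounds of Theorem 1 are Proposition 1.

For the upper bounds, draw $j$ uniformly from $\{0,\dots,J\}$, then a decision uniformly from $\mathcal G_j$, and independently a uniform context. This design satisfies (7) with $\kappa=1/\Lambda$. Apply Theorem 2 with $\eta_0=\lambda\eta/2$ and $\delta=\eta/2$. Condition (2) holds if $c$ is small, and the failure rate is at most $\delta+\eta_0/\lambda=\eta$.

**Corollary 1(a).** Let $\gamma$ be smaller than both $1/m$ and the least pairwise distance. Then $K(h)=m$ for $h\le\gamma$, and $\mathcal H(\gamma)=[\gamma m^{-1/p},\gamma]$. Evaluating at the endpoints gives

$$
\Phi(\gamma)=m^{\max\{1,d/p\}}\gamma^{-(d+2)},\qquad\Psi(\gamma)=m^{1+d/p}\gamma^{-(d+2)}.
$$

In the upper bounds, take $\gamma$ of order $\epsilon/\log2m$.

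**Corollary 1(b).** Here $K(h)=\lceil1/h\rceil^s$. Every $h\in[\gamma^{1+1/p},\gamma]$ is admissible, since $K(h)(h/\gamma)^p\ge\gamma/h\ge1$. Up to constants, $\Phi(\gamma)=\gamma^{-p-2}\sup_hh^{p-D}$ and $\Psi(\gamma)=\gamma^{-2}\sup_hh^{-D}$. Evaluating at the endpoints gives the stated exponents. In the upper bounds, take $\gamma$ of order $\epsilon/\log(1/\epsilon)$.

**Corollary 1(c).** Take $\gamma=\epsilon/6$, sample uniformly from $\mathcal G_0\times\mathcal X$, and minimize $\hat L$ over $\mathcal G_0\times\mathcal Z_2$. If $N\ge2kK(\gamma)\gamma^{-d}$, the binomial bound of EC.4 and the objective bound of EC.2 give $|\hat L-L|\le2\gamma$ with probability at least $1-\delta$. Restricting to $\mathcal G_0$ costs at most $2\gamma$, so the excess loss is at most $6\gamma=\epsilon$. Q.E.D.

## EC.6. Proof of Proposition 2

We transform the instances (9) so that all prices are equally good before the perturbation. For $t\in[0,1]$, let

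$$
H(z_1,t)=H(z_1,0)+\int_0^t\frac{dr}{1-z_1\min\{1-r,1/4\}}.
$$

Its slope in $t$ lies in $[1,2]$. Let demand be $H(z_1,\tilde Y)$, where $\tilde Y$ has distribution (9). The expected loss of the order $q=H(z_1,t)$ is

$$
L_\theta(z_1,t)=-(z_1-1)H(z_1,t)+z_1\int_0^tF_\theta(r\mid z_1,x)\,\partial_rH(z_1,r)\,dr.
$$

Write $L_0$ for this expression when $F_\theta(r\mid u)=r$. Its derivative in $t$ is $(1-z_1(1-t))\,\partial_tH$. This lies in $[-2,2]$ everywhere and equals 1 for $t\ge3/4$.

Choose $H(z_1,0)$ so that $L_0(z_1,3/4)=-2$. This defines a smooth function of $z_1$ with values in $[1/2,7]$, and

$$
L_0(z_1,t)=t-11/4\qquad(3/4\le t\le1).
$$

Demand lies in $[0,9]$ and has density at most $3/2$. The map $H$ is Lipschitz with an absolute constant, so Assumptions 1–3 hold after rescaling.

At most one perturbation is active at each $u$, and $\omega\le\lambda=0.1$. Hence

$$
0\le L_\theta-L_0\le4\Delta\omega\le1.6\,\epsilon.
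$$

Fix a query central for $(S,r)$. Let $E$ be the event that the procedure returns a decision with $\hat q<H(\hat z_1,\tau-\epsilon)$.

If $\theta_{S,r}=\emptyset$, then on $E$ the service level is below $\tau-\epsilon$, and the procedure fails.

If $\theta_{S,r}=a$, the decision $(a,H(a,\tau-4\epsilon))$ is feasible. Thus $v(x,\alpha)\le\tau-11/4-2.4\epsilon$. Every decision with $q\ge H(z_1,\tau-\epsilon)$ has loss at least $\tau-11/4-\epsilon$. This includes orders above $H(z_1,1)$, where the loss increases at rate 1. Such decisions are not $\epsilon$-optimal, so the procedure fails outside $E$.

This reproduces Step 3 of EC.1. Each $H(z_1,\cdot)$ is a known bijection onto its range, so the divergences are unchanged. Steps 4 and 5 therefore apply as in case (a). Q.E.D.
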